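\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{setspace}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\definecolor{MyBlue}{rgb}{0,0,0.6}
\definecolor{MyGrey}{rgb}{0.3,0.3,0.4}
\hypersetup{colorlinks,linkcolor=MyGrey,citecolor=MyGrey,urlcolor=MyBlue}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\blu}[1]{\textbf{\textcolor{MyBlue}{#1}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DD}{\mathbb{D}}

\begin{document}

\onehalfspacing

\title{\blu{Cartel-Proof Citation Indices}}
\author{Claude}
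\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A citation cartel is a group of authors who all strictly raise their scores by rewriting references or manufacturing papers. In the model of \citet{Mace}, with single-authored papers and a given set of authors, I construct a neutral and separable influence measure, \emph{net credit}, that admits no cartel of any size. I also find the exact cost of this protection. Take as a benchmark Mac\'e's intellectual debt measure, whose average is one, and forgive an error of $t\geq 1$ on each author. Net credit then misses at most a share $1/(1+t)$ of total credit, in every database. No neutral cartel-proof measure that gives zero to uncited authors can guarantee a smaller share. (JEL: C43, D71, D85)
\end{abstract}

\newpage

\section{Introduction}

Citation indices evaluate scientists with data that the same scientists produce. One author is easy to neutralize: it suffices that her score ignore her own references. Groups are harder. Two authors who agree to cite each other can both raise their $h$-index \citep{Hirsch}, their Euclidean index \citep{Perry} and their PageRank. The usual response is to try to detect such agreements \citep{Fister}, but a rule for discounting suspicious citations defines a new index, which can be gamed in turn.

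\citet{Mace} ends his axiomatic study of citation counts by proposing group manipulation as a topic for research. He observes that a group able to manufacture papers can inflate its citation counts without limit. Under his \emph{intellectual debt} measure, where each author distributes one unit of credit among those she cites, the group gains at most one unit per member. One unit is also the average score, however, and the exchange still benefits every participant.

This article asks whether an informative measure can remove that mutual benefit altogether. Call a measure \emph{cartel-proof} if no group can change its papers and references so that all its members strictly gain. At first sight the requirement seems hopeless for a \emph{neutral} measure, one that ignores names. If a citation from $a$ helps $b$, then by symmetry a citation from $b$ should help $a$, and they can trade. I show that a version of this argument defeats every measure computed from a bounded neighborhood of the author, unless it fails to tell an author with a million citers from an author with none.

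The first main result is that informative cartel-proof measures nevertheless exist. The idea is to let intellectual debts be \emph{netted}. The payments an author receives are first used to cancel her own debt, which disappears once they reach a threshold $\tau\geq 1$. She pays the uncancelled part to the authors she cites, and her score, her \emph{net credit}, is what she receives beyond the threshold. An author thus starts to score only when her references have stopped counting. The definition is circular, but it determines the scores uniquely, because each author owes just one unit. The normalization that Mac\'e introduced to compare fields is what makes the construction work.

The second main result gives the exact worst-case cost of cartel-proofness. Compare a measure with intellectual debt, forgiving an error of $t$ on each author. Among neutral cartel-proof measures that give zero to uncited authors, the smallest remaining error that can be guaranteed, as a share of total credit, is $1-t/2$ for $t\leq 1$ and $1/(1+t)$ for $t\geq 1$. Net credit attains the second bound, and a transformation of it attains the first. With $\tau=9$, for instance, net credit recovers at least $90\%$ of all credit in every database, up to a deductible of nine units per author.

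Finally, I return to the two concerns of Mac\'e's article, indirect influence and comparisons across fields. The $h$-index, the Euclidean index and a paper-level index of indirect influence all have cartel-proof versions. In these versions, authors without net credit score zero, and every other author is credited in full by those ranked below her. The scores can be renormalized to average one in each isolated field where every author has a citation path to someone with positive net credit. Some restriction on fields is unavoidable.

Section~\ref{sModel} presents the model and Section~\ref{sNet} the net credit measure. Section~\ref{sCost} determines the cost of cartel-proofness, Section~\ref{sExt} deals with indirect influence and fields, and Section~\ref{sConclusion} concludes. Proofs are in the Appendix.

\subsection{Related literature}

The framework and the benchmark are those of \citet{Mace}. Within the literature on influence measures, \citet{Koczy} show that the invariant method, axiomatized by \citet{Palacios}, can be manipulated by a single journal. Random-walk measures in which a node's score ignores its own links are studied by \citet{Hopcroft} and \citet{Was}; they still reward an exchange of links. The closest bibliometric proposal is the CitationCoin of \citet{Strumia}, which subtracts citations given from citations received, so that closed loops of citations cancel out. The idea of netting is already present there. But what an author gives is fixed by her number of papers, so two authors can still both gain by redirecting their references to each other. Under net credit, what an author gives depends on what she receives.

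Cartel-proofness is the weak form of group strategyproofness. It strengthens the notion of impartiality, which concerns a single agent \citep{deClippel,Holzman}; see \citet{Olckers} for a survey. For groups, the basic result is negative. \citet{Alon} prove that a group-strategyproof rule for selecting peers does essentially no better than a uniform lottery, when performance is a worst-case ratio. My lower bounds build on their argument with two agents who nominate each other. With additive errors, \citet{Cembrano} obtain an impartial rule by deleting the nominations of agents above one threshold and selecting only above a higher one. I share with them the idea of silencing likely winners, but here weights fade continuously and are determined simultaneously. To my knowledge, no earlier work gives a neutral rule that resists all coalitions and has an accuracy guarantee of the kind proved here.

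The equations that define net credit have the form of the equilibrium conditions of a network public good game \citep{Bramoulle}, and they recall centrality with a negative parameter \citep{Bonacich}. That scores are unique even when payments are not has a counterpart in the clearing model of \citet{Eisenberg}. The sequential procedure of Section~\ref{sExt} adapts the sliding partition mechanism of \citet{Alon}, with net credit supplying a neutral starting point.

\section{Model}\label{sModel}

\noindent\blu{Databases}. A database $d$ consists of a finite set $\cA$ of $A$ authors, pairwise disjoint finite sets of papers $(\cP_a)_{a\in\cA}$, and a set $\cR_q$ of $R_q$ references for each paper $q$. Author $b$ \emph{cites} author $a$ if some paper of $b$ has a reference in $\cP_a$. As in \citet{Mace}, the domain $\DD$ contains the databases in which nobody cites herself and everybody cites someone. The union of two disjoint databases is written $d\oplus d'$, and $z^+=\max(z,0)$.

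\noindent\blu{Influence measures}. An influence measure $f$ gives a score $f_a(d)\geq 0$ to each author of each $d\in\DD$. Four properties are taken from \citet{Mace}. The measure is \emph{neutral} if it is invariant under renaming of authors and papers. It is \emph{separable} if $f_a(d\oplus d')=f_a(d)$ for every author $a$ of $d$. It satisfies \emph{Null Author} if uncited authors score zero, and \emph{Reference Independence} if adding a reference to an author's paper does not change her score.

\noindent\blu{Intellectual debt}. Let $\cQ_b$ be the set of papers of $b$ that have at least one reference, and $Q_b$ their number. The debt of $b$ to $a$ and the intellectual debt score of $a$ are
$$x_{ab}=\frac{1}{Q_b}\sum_{q\in\cQ_b}\frac{\#(\cR_q\cap\cP_a)}{R_q},\qquad D_a(d)=\sum_{b\in\cA}x_{ab}.$$
Each author owes one unit, $\sum_a x_{ab}=1$, so total credit is $\sum_a D_a(d)=A$.\footnote{This is the form given in equation (2) of \citet{Mace}. It agrees with his Example 2 when every paper has a reference.}

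\noindent\blu{Manipulations}. Let $\cS\subseteq\cA$ be nonempty. A database $d'\in\DD$ is an \emph{$\cS$-variant} of $d$ if it has the same authors, every author outside $\cS$ has the same papers, these papers have the same references, and these references have the same authors. Members of $\cS$ may therefore rewrite all their references, manufacture any number of papers, and withdraw papers that no outsider cites. The relation is symmetric in $d$ and $d'$.

\noindent\blu{Cartel-Proofness}. For every $d\in\DD$, every nonempty $\cS\subseteq\cA$ and every $\cS$-variant $d'$ of $d$, there is $a\in\cS$ such that $f_a(d')\leq f_a(d)$.

Applied to a single author in both directions, the axiom says that she cannot affect her own score. In particular, it implies Reference Independence.\footnote{One cannot also exclude manipulations that help some members and leave the others indifferent. If a change by $b$ alone affected the score of $a$, then $\{a,b\}$ would have such a manipulation in one direction or the other. No author could then affect any score.}

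\noindent\textbf{Example 1: local measures.} Call two authors adjacent if one cites the other. A measure is \emph{local} if, for some fixed $r$, the score of $a$ depends only on the authors within distance $r$ of $a$, their papers and the citations among these papers, up to renaming. Citation-counting indices are local with $r=1$, and intellectual debt is local with $r=2$. They remain local if one discounts reciprocal citations, or citations that lie on cycles of bounded length.

\noindent\textbf{Example 2: recursive measures.} Let $\varphi:\mathbb{R}_+\to\mathbb{R}_+$ be continuous, with $\varphi(0)=1$, and suppose that the system
$$y_a=\sum_{b\in\cA}x_{ab}\,\varphi(y_b),\qquad a\in\cA,$$
has a unique solution for each $d\in\DD$. Let $g:\mathbb{R}_+\to\mathbb{R}_+$ be nondecreasing, with $g(0)=0$, not identically zero, and strictly increasing where it is positive. I call $f_a(d)=g(y_a)$ a \emph{recursive measure}. With $g(y)=y$, the choice $\varphi=1$ gives intellectual debt, and $\varphi(y)=1+\delta y$ with $\delta\in(0,1)$ gives an affine transformation of PageRank among authors.

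\section{Net credit}\label{sNet}

I first show that the usual indices cannot be repaired locally. Given a finite rooted tree, its \emph{tree database} has one author for each vertex and two more authors, $u$ and $v$, who cite each other. Everyone has one paper. The root cites $u$ and every other vertex cites her parent.

\begin{prop}\label{pLocal}
If a local measure satisfies Cartel-Proofness for groups of one or two authors, then it gives the same score to the root of every tree database.
\end{prop}

In particular, the center of an arbitrarily large star scores the same as an uncited author. A useful cartel-proof measure has to look arbitrarily far into the network.

\subsection{Definition}

Fix a threshold $\tau\geq 1$. A \emph{settlement} is a vector of payments $w\in[0,1]^{\cA}$, with associated receipts $y$, such that
\begin{equation}\label{eSettle}
y_a=\sum_{b\in\cA}x_{ab}\,w_b,\qquad w_a=\Big(1-\frac{y_a}{\tau}\Big)^+\qquad\text{for all }a\in\cA.
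\end{equation}
Each unit received cancels a fraction $1/\tau$ of the recipient's debt. She pays what remains to her creditors, in proportion to their claims.

\noindent\blu{Net credit}. The net credit of author $a$ is $s^\tau_a(d)=(y_a-\tau)^+$. She is \emph{established} if $s^\tau_a(d)>0$.

For $\tau>1$, equation \eqref{eSettle} describes the fixed point of a map that contracts $\ell^1$-distances by a factor $1/\tau$. Net credit can thus be computed by iteration, like PageRank.

\noindent\textbf{Example 3: an exchange of citations.} Let $\tau=9$. Suppose that $a$ and $b$ each receive the whole debt of $j$ uncited authors and nothing else, so that each scores $(j-9)^+$. They now redirect all their references to each other. If $j\geq 9$, their debts are already cancelled and nothing changes. If $j<9$, their receipts solve $y=j+1-y/9$ and rise to $y=0.9(j+1)\leq 9$. The exchange brings them closer to the threshold but never across it.

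\subsection{Result and discussion}

\begin{theo}\label{tMain}
For every $\tau\geq1$, a settlement exists and all settlements give the same net credits. The measure $s^\tau$ is neutral, separable and cartel-proof, and it satisfies Null Author. Moreover, for every $\cS$-variant $d'$ of $d$,
\begin{equation}\label{eLeverage}
\sum_{a\in\cA}\big(s^\tau_a(d')-s^\tau_a(d)\big)^+\;\leq\;\Big(1+\frac1\tau\Big)\,\#\big\{b\in\cS:\ s^\tau_b(d)=s^\tau_b(d')=0\big\}.
\end{equation}
\end{theo}

Inequality \eqref{eLeverage} says more than Cartel-Proofness. A group cannot change \emph{any} score, whether to promote a friend or to harm a rival, unless one of its members scores zero both before and after. The inequality also bounds what side payments can buy. Each such accomplice adds at most $1+1/\tau$ to the total gains of all authors, however many papers are manufactured.

Net credit reverses a familiar principle. PageRank gives more weight to citations from highly cited authors, whereas net credit gives them less. Among recursive measures there is no alternative.

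\begin{prop}\label{pRecursive}
A recursive measure is cartel-proof if and only if $\varphi(y)g(y)=0$ for all $y\geq0$, that is, if and only if a positive score entails a zero weight.
\end{prop}

\section{The cost of cartel-proofness}\label{sCost}

Constant measures are cartel-proof, so Theorem~\ref{tMain} matters only if net credit retains information. Raw citation counts cannot serve as the benchmark. Two authors with $k$ papers each, all citing all papers of the other, have an $h$-index, a Euclidean index and a citation total of at least $k$. Hence no cartel-proof measure stays within a bounded distance of these indices, even on databases with two authors. I use intellectual debt instead.

\noindent\blu{Accuracy}. Let $t,\varepsilon\geq0$. A measure $f$ is \emph{$(t,\varepsilon)$-accurate} if, for every $d\in\DD$,
$$\sum_{a\in\cA}\big(|f_a(d)-D_a(d)|-t\big)^+\leq\varepsilon A.$$
An error of $t$ times the average score is forgiven on each author, and the remaining errors must add up to at most a share $\varepsilon$ of total credit. The zero measure achieves $\varepsilon=1$. By Proposition~\ref{pLocal}, applied to large stars, no local cartel-proof measure does better, however large $t$ is.

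\begin{theo}\label{tCost}
Let $t,\varepsilon\geq0$. There is a neutral, cartel-proof and $(t,\varepsilon)$-accurate measure satisfying Null Author if and only if
$$\varepsilon\;\geq\;\begin{cases}1-t/2&\text{for }t\leq1,\\[2pt] 1/(1+t)&\text{for }t\geq1.\end{cases}$$
For $t\geq1$, the bound is attained by the net credit $s^t$. For $t\leq1$, it is attained by the measure equal to $1+s^1_a$ when $s^1_a>0$ and to zero otherwise.
\end{theo}

The guarantee requires no assumption on the citation network. It holds because cancelling one unit of debt takes $\tau$ units of payments, so at most a share $1/(1+\tau)$ of all debt is ever cancelled.

The converse puts no restriction on the form of the measure. It covers non-separable measures, and any neutral method for detecting and discounting suspicious citations. To see where it comes from, take a team of $m$ identical authors and let $tm$ outsiders start citing the team, one after another. If the team still scores zero at the end, it also scores zero when its members cite each other, and $m$ units are missed beyond those forgiven. Otherwise, some outsider is pivotal for the team. The team must then be unable to reward her, or they would form a cartel, so she scores zero even when it owes her $m$ units. Either way, about $m$ units are missed out of about $(1+t)m$.

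Theorem~\ref{tCost} bounds the sum of errors. The same arguments determine the largest error on a single author, up to a factor of about two.

\begin{prop}\label{pIndividual}
Consider databases with $A\geq6$ authors. With $\tau=\sqrt A-1$, net credit satisfies $0\leq D_a-s^\tau_a\leq2\sqrt A-1$ for every author. Conversely, every neutral cartel-proof measure satisfying Null Author gives zero, in some such database, to an author with $D_a\geq\lfloor\sqrt{A-2}\rfloor$.
\end{prop}

\section{Indirect influence and comparisons across fields}\label{sExt}

A \emph{chain} is a sequence of papers $q_0,\dots,q_k$, with $k\geq1$, in which each paper cites the next. For a discount factor $\delta\in(0,1)$, its weight is $\delta^{k-1}/(R_{q_0}\cdots R_{q_{k-1}})$. \citet{Mace} accounts for indirect influence with the measure $f^\delta_a=\sum_bx^\delta_{ab}$. Here $x^\delta_{bb}=0$, and the unit debt of $b$ is divided among the authors $a\neq b$ in proportion to the total weight of the chains from $\cP_b$ to $\cP_a$. Against groups that only manufacture papers, netting protects this measure with the same accuracy guarantee.

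\begin{prop}\label{pIndirect}
Let $\tau\geq1$, and let $\tilde s$ be the net credit computed from the debts $x^\delta$. Then $\sum_a(|\tilde s_a-f^\delta_a|-\tau)^+\leq A/(1+\tau)$ in every database. No group can strictly raise $\tilde s$ for all its members by adding papers, if existing papers keep their references.
\end{prop}

When existing references can be rewritten, a group can also divert the chains that run through its papers. A second construction handles this case, and applies to many indices at once.

\noindent\blu{Monotone indices}. A \emph{monotone index} $I$ gives a number $I_a(d,\cB)\geq0$ for each $d\in\DD$, $\cB\subseteq\cA$ and $a\notin\cB$. This is the score of $a$ when only the references of the authors in $\cB$ are read. It is invariant under renaming and satisfies the following conditions.
\begin{enumerate}[(i)]
\item $I_a(d,\cB)=I_a(d',\cB)$ if $d'$ is an $\cS$-variant of $d$ and $\cS\cap\cB=\emptyset$.
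\item $I_a(d,\cB)$ is nondecreasing in $\cB$, and it is positive if and only if a member of $\cB$ cites $a$.
\item $I_a(d\oplus d',\cB)=I_a(d,\cB\cap\cA)$ if $a$ belongs to the set $\cA$ of authors of $d$.
\end{enumerate}
The $h$-index and the Euclidean index, computed from the citations issued by $\cB$, are monotone indices. So is $\sum_{b\in\cB}x_{ab}$. So is the following index of indirect influence. For each $b\in\cB$, take the total weight of the chains from $\cP_b$ to $\cP_a$ whose papers, except the last, are all written by members of $\cB$. Divide it by $Q_b$ and sum over $b$ to obtain $I^\delta_a(d,\cB)$.

\noindent\blu{The ascending procedure}. Fix $\tau\geq1$ and let $\cE$ be the set of established authors. The authors in $\cB_0=\cA\setminus\cE$ score zero. At step $k=0,1,\dots$, each $a\notin\cB_k$ has the provisional score $I_a(d,\cB_k)$. Those with the lowest provisional score are \emph{frozen} at that score, and they are added to $\cB_k$ to form $\cB_{k+1}$. The procedure stops when no author remains. Call the resulting measure $f^I$.

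\begin{theo}\label{tIndex}
For every monotone index $I$ and every $\tau\geq1$, the measure $f^I$ is neutral, separable and cartel-proof. It is positive exactly on the established authors, and for every author $a$,
\begin{equation}\label{eAscending}
f^I_a(d)=I_a\Big(d,\big\{b\in\cA:\ f^I_b(d)<f^I_a(d)\big\}\Big).
\end{equation}
\end{theo}

The references of established authors therefore need not be thrown away. They count in full when they point to someone ranked higher. With $I=I^\delta$, a citation from a highly cited paper also carries the indirect credit that reaches this paper through authors ranked below the recipient. With $I_a=\sum_{b\in\cB}x_{ab}$, we have $s^\tau\leq f^I\leq D$, so the procedure is at least as close as net credit to intellectual debt for every author.

I now turn to fields. A \emph{field} is a nonempty set of authors with no citation to or from the rest of the database. Mac\'e's \emph{Field Comparability} requires the same average score in any two fields that partition a database. Call a field \emph{anchored} if, from each of its authors, an established author can be reached in zero or more steps by moving from citing to cited authors. For example, a strongly connected field is anchored as soon as it has one established author.

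The ascending procedure can be run with a budget. Link each author outside $\cE$ to every author she cites, and call the connected components of this undirected graph \emph{blocks}. Give each block $\cK$ an initial budget $\#\cK$. If $M_k(\cK)$ is what remains at the start of step $k$, each $a\in\cK$ frozen at that step withdraws
$$\hat f^I_a(d)=M_k(\cK)\,\frac{I_a(d,\cB_k)}{\sum_{c\in\cK\setminus\cB_k}I_c(d,\cB_k)}.$$
Authors outside $\cE$ still score zero.

\begin{prop}\label{pFields}
The only neutral, separable and cartel-proof measure satisfying Null Author and Field Comparability is the zero measure. However, for every monotone index $I$ and every $\tau\geq1$, the measure $\hat f^I$ is neutral, separable and cartel-proof, satisfies Null Author, and has average one in every anchored field.
\end{prop}

The impossibility is caused by two uncited authors who secede to form a field of their own, a field that is not anchored. With $I=I^\delta$, the second statement gives a single measure that uses paper-level indirect citations, is comparable across anchored fields, and admits no cartel. It need not rank authors as $f^I$ does, and I make no claim about its accuracy.

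\section{Concluding Remarks}\label{sConclusion}

Mutually profitable citation agreements can be ruled out by the design of the index, without identifying who takes part in them. I close with one application and with the limits of the analysis.

\medskip
\noindent\textbf{Prizes.} Suppose that prizes depend only on the vector of net credits and go only to established authors. A group whose members all win more than before consists of established authors, so by \eqref{eLeverage}, used in both directions, no score has changed. Any such prize rule is therefore cartel-proof.

In particular, let each of $A\geq4$ agents nominate at most one other, and set $x_{ab}=1$ if $b$ nominates $a$ and $x_{ab}=0$ otherwise. Take $\tau=\sqrt A-1$ and select the agent with the highest positive net credit, if there is one, breaking ties in a fixed order. Lemmas~\ref{lStability} and~\ref{lLoss} below cover this case. They show that the rule is weakly group-strategyproof, and that it falls short of the largest number of nominations by at most $2\sqrt A-1$, counting no selection as zero nominations. \citet{Cembrano} obtain $\sqrt{8A}$ in the same setting under impartiality alone.

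\medskip
\noindent\textbf{Real databases.} Net credit is a tool for the upper tail of the distribution, since at most a share $1/(1+\tau)$ of authors can be established. Cartel-Proofness does not rule out paying unestablished authors for their references, or letting them take turns as beneficiaries. Inequality \eqref{eLeverage} only bounds the effect of such schemes. Nor does the axiom cover the creation of fictitious authors. As for co-authorship, the proof of Theorem~\ref{tMain} applies whenever a group cannot change the debts of outsiders. It does not apply when one author can rewrite a paper she shares with an outsider.

\medskip
\noindent\textbf{Going forward.} The lower bounds rely on neutrality, and I do not know how much can be gained by using an exogenous asymmetry such as seniority. They are also worst-case bounds. How much credit is lost in actual databases, and which threshold is appropriate, are empirical questions.

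\newpage
\singlespacing

\newpage

\section{Appendix}

\subsection{Proof of Proposition~\ref{pLocal}}

\begin{proof}
For a rooted tree $\Theta$, let $\Phi(\Theta)$ be the score of the root in its tree database. Let $\Theta|_k$ be the tree formed by the vertices of depth at most $k$. By locality, there is a smallest integer $k\geq0$ such that $\Phi(\Theta)=\Phi(\Theta|_k)$ for all $\Theta$. We must show that $k=0$.

Suppose that $k\geq1$. By minimality, some tree has truncations at depths $k$ and $k-1$ with different values of $\Phi$. Pass from one to the other by deleting the vertices of depth $k$ one at a time. This yields a tree $\Theta$ and a vertex $z$ of depth $k-1$ such that $\Phi(\Theta^+)\neq\Phi(\Theta)$, where $\Theta^+$ is obtained by giving $z$ one more child. Let $\Theta^{++}$ be obtained from $\Theta$ by making the root of a second copy of $\Theta$ a child of $z$. The trees $\Theta^+$ and $\Theta^{++}$ agree down to depth $k$, so $\Phi(\Theta^{++})=\Phi(\Theta^+)$.

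Let $d$ consist of two disjoint copies of the tree database of $\Theta$, with roots $a,a'$ and marked vertices $z,z'$. By locality, both roots score $\Phi(\Theta)$. Let $d'$ be the variant in which $a$ cites only $z'$ and $a'$ cites only $z$. If $a'$ alone makes her change, the connected component of $a$ becomes the tree database of $\Theta^{++}$, and $a$ scores $\Phi(\Theta^+)$. Since $a$ cannot affect her own score, $f_a(d')=\Phi(\Theta^+)$. Likewise, $f_{a'}(d')=\Phi(\Theta^+)$. Both roots therefore strictly gain, either from $d$ to $d'$ or from $d'$ to $d$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{tMain}}

Call $X=(x_{ab})_{a,b\in\cA}$ a \emph{debt matrix} if it is nonnegative and $\sum_ax_{ab}\leq1$ for every $b$. Settlements of $X$ are defined by \eqref{eSettle}, with net credits $s_a=(y_a-\tau)^+$. A settlement exists by Brouwer's theorem, since \eqref{eSettle} asks for a fixed point of a continuous map from $[0,1]^{\cA}$ to itself. Every settlement satisfies
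\begin{equation}\label{eIdentity}
y_a=\tau(1-w_a)+s_a\qquad\text{and}\qquad s_aw_a=0.
\end{equation}

\begin{lemma}\label{lStability}
Let $\tau\geq1$. Let $X$ and $X'$ be debt matrices whose columns coincide outside a set $\cS$, possibly empty. Let $w$ and $w'$ be settlements of $X$ and $X'$, with net credits $s$ and $s'$. Then
$$\sum_{a\in\cA}(s'_a-s_a)^+\leq\Big(1+\frac1\tau\Big)\sum_{b\in\cS}\min(w_b,w'_b).$$
\end{lemma}

\begin{proof}
Write $\mu_b=\min(w_b,w'_b)$, $\kappa=\sum_{b\in\cS}\mu_b$, and
$$G=\sum_a(s'_a-s_a)^+,\qquad W^{\uparrow}=\sum_a(w'_a-w_a)^+,\qquad W^{\downarrow}=\sum_a(w_a-w'_a)^+.$$
We have $w'_b=\mu_b+(w'_b-w_b)^+$ and $w_b\geq\mu_b$. As the columns outside $\cS$ coincide,
\begin{align*}
y'_a-y_a&\leq\sum_{b}x'_{ab}(w'_b-w_b)^++\sum_b(x'_{ab}-x_{ab})\mu_b\\
&\leq\sum_{b}x'_{ab}(w'_b-w_b)^++\sum_{b\in\cS}x'_{ab}\mu_b.
\end{align*}
The last expression is nonnegative, so it also bounds $(y'_a-y_a)^+$. Summing over $a$, and using that the columns of $X'$ sum to at most one, we get
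$$\sum_a(y'_a-y_a)^+\leq W^{\uparrow}+\kappa.$$

Next, net credit is a nondecreasing function of receipts, and payment is a nonincreasing one. It follows that
$$(y'_a-y_a)^+=(s'_a-s_a)^++\tau(w_a-w'_a)^+.$$
Indeed, this is a consequence of \eqref{eIdentity} when $y'_a\geq y_a$, and all three terms vanish otherwise. Hence $G+\tau W^{\downarrow}\leq W^{\uparrow}+\kappa$. Exchanging the roles of the two settlements gives in particular $\tau W^{\uparrow}\leq W^{\downarrow}+\kappa$. Since $\tau\geq1$, we conclude that
$$G\leq\kappa+\frac{W^{\downarrow}+\kappa}{\tau}-\tau W^{\downarrow}\leq\Big(1+\frac1\tau\Big)\kappa.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tMain}]
Apply Lemma~\ref{lStability} with $X'=X$ and $\cS=\emptyset$, in both directions. It shows that any two settlements give the same net credits, so $s^\tau$ is well defined. Renaming a settlement gives a settlement of the renamed database, and juxtaposing settlements of $d$ and $d'$ gives a settlement of $d\oplus d'$. So $s^\tau$ is neutral and separable. An uncited author has $y_a=0$, which gives Null Author.

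Let $d'$ be an $\cS$-variant of $d$. The debts of the authors outside $\cS$ are the same in both databases, so Lemma~\ref{lStability} applies. Each term $\min(w_b,w'_b)$ is at most one, and by \eqref{eIdentity} it vanishes if $b$ is established in $d$ or in $d'$. This proves \eqref{eLeverage}.

If all members of $\cS$ strictly gained, they would all be established in $d'$. The right-hand side of \eqref{eLeverage} would be zero and its left-hand side positive. Hence $s^\tau$ is cartel-proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pRecursive}}\label{sTeam}

The following construction is also used for the lower bounds. Let $f$ be neutral and cartel-proof, and let it satisfy Null Author. Since the variant relation is symmetric, Cartel-Proofness implies:
\begin{itemize}
\item[$(*)$] If $d'$ is an $\cS$-variant of $d$, and all members of $\cS$ score $c$ in $d$ and $c'$ in $d'$, then $c=c'$.
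\end{itemize}

Fix integers $m\geq2$ and $N\geq0$. Take $m+N+2$ authors with one paper each: a team $\cT$ of $m$ authors, outsiders $z_1,\dots,z_N$, and two authors $u,v$ who always cite only each other. An author is \emph{idle} if she cites only $u$.

For $0\leq j\leq N$, let $d_j$ be the database in which each of $z_1,\dots,z_j$ cites exactly the members of $\cT$, while the other outsiders and the team are idle. By neutrality, the members of the team have a common score $c_j$ in $d_j$. By Null Author, $c_0=0$. For $j\geq1$, let $e_j$ be obtained from $d_{j-1}$ by letting every member of the team cite $z_j$ instead of $u$. All these databases belong to $\DD$.

\begin{lemma}\label{lPivot}
If $c_{j-1}<c_j$, then $f_{z_j}(e_j)=0$.
\end{lemma}

\begin{proof}
Let $e'_j$ be obtained from $d_j$ by letting every member of the team cite $z_j$ instead of $u$. By neutrality the members of the team have a common score in $e'_j$, and by $(*)$ it equals $c_j$. Now $e'_j$ is a $(\cT\cup\{z_j\})$-variant of $d_{j-1}$ in which every member of $\cT$ strictly gains. Hence $z_j$ does not gain. She is uncited in $d_{j-1}$, so $f_{z_j}(e'_j)=0$. Finally, $e_j$ is a $\{z_j\}$-variant of $e'_j$, so her score in $e_j$ is zero as well.
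\end{proof}

\begin{proof}[Proof of Proposition~\ref{pRecursive}]
Suppose that $\varphi g=0$ and that all members of $\cS$ strictly gain from $d$ to an $\cS$-variant $d'$. The solution $y'$ for $d'$ has $g(y'_b)>0$, and so $\varphi(y'_b)=0$, for all $b\in\cS$. Since the other debts are unchanged, $y'$ also solves the system for $d$. By uniqueness no score has changed, a contradiction.

Conversely, suppose that $f$ is cartel-proof and that $\varphi(\bar y)g(\bar y)>0$ for some $\bar y$. A recursive measure is neutral by uniqueness, and it satisfies Null Author because $g(0)=0$. So Lemma~\ref{lPivot} applies. Choose $\eta>0$ such that $\varphi\geq\eta$ on $[\bar y,\bar y+\eta]$. Take an integer $m\geq\max(2,1/\eta,\bar y/\eta)$ and set $N=j=\lceil m\bar y\rceil+1$. Then $(j-1)/m$ lies in $[\bar y,\bar y+\eta]$.

Uncited authors have weight $\varphi(0)=1$, and $g$ is strictly increasing on $[\bar y,\infty)$. Therefore
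$$c_{j-1}=g\Big(\frac{j-1}{m}\Big)<g\Big(\frac jm\Big)=c_j.$$
In $e_j$, however, author $z_j$ receives $m\varphi\big((j-1)/m\big)\geq m\eta\geq\bar y$, so her score is positive. This contradicts Lemma~\ref{lPivot}.
\end{proof}

\subsection{Proof of Theorem~\ref{tCost}}

One lemma serves each direction.

\begin{lemma}\label{lLoss}
Let $w$ be a settlement of a debt matrix $X$. Write $D_a=\sum_bx_{ab}$, $\ell_a=D_a-y_a$ and $U=\sum_b(1-w_b)$. Then
$$\ell_a\geq0,\qquad\sum_a\ell_a\leq U\leq\frac{A}{1+\tau},\qquad0\leq D_a-s_a\leq\tau+\ell_a.$$
\end{lemma}

\begin{proof}
We have $\ell_a=\sum_bx_{ab}(1-w_b)\geq0$, and summing over $a$ gives $\sum_a\ell_a\leq U$. By \eqref{eIdentity},
$$\tau U\leq\sum_ay_a\leq\sum_bw_b=A-U,$$
so $U\leq A/(1+\tau)$. Finally, $D_a-s_a=\ell_a+\tau(1-w_a)$, again by \eqref{eIdentity}.
\end{proof}

\begin{lemma}\label{lDichotomy}
Let $f$ be neutral and cartel-proof, and let it satisfy Null Author. For all integers $m\geq2$ and $N\geq0$, there is a database with $m+N+2$ authors in which either
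\begin{enumerate}[(a)]
\item $m$ authors have $D_a=1+N/m$ and $f_a=0$, or
\item some author has $D_a=m$ and $f_a=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the databases of Section~\ref{sTeam}. If $c_N>0$, then $c_{j-1}<c_j$ for some $j$, since $c_0=0$. In $e_j$, author $z_j$ is owed the whole debt of the team and nothing else, and she scores zero by Lemma~\ref{lPivot}. This is case (b).

If $c_N=0$, modify $d_N$ by letting each member of the team cite exactly the other members. By neutrality and $(*)$, they still score zero. Each is owed $N/m$ by the outsiders and one unit by her teammates. This is case (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tCost}]
\textbf{Step 1: the guarantee for $t\geq1$.} By Theorem~\ref{tMain}, $s^t$ satisfies the axioms. Lemma~\ref{lLoss} with $\tau=t$ gives
$$\sum_a\big(|s^t_a-D_a|-t\big)^+\leq\sum_a\ell_a\leq\frac{A}{1+t}.$$

\textbf{Step 2: the guarantee for $t\leq1$.} Let $f$ be the measure in the statement. It is a strictly increasing transformation of $s^1$ that fixes zero, so it satisfies the axioms. Take a settlement for $\tau=1$. If $y_a>1$, then $f_a=y_a$ and $|f_a-D_a|=\ell_a$. If $y_a\leq1$, then $f_a=0$ and $y_a=1-w_a$, so
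$$|f_a-D_a|-t=\ell_a+y_a-t\leq\ell_a+(1-t)y_a=\ell_a+(1-t)(1-w_a).$$
In both cases, $(|f_a-D_a|-t)^+\leq\ell_a+(1-t)(1-w_a)$. By Lemma~\ref{lLoss}, the sum over $a$ is at most $(2-t)U\leq(1-t/2)A$.

\medskip
For the converse, let $f$ be neutral, cartel-proof and $(t,\varepsilon)$-accurate, and let it satisfy Null Author.

\textbf{Step 3: $\varepsilon\geq1/(1+t)$.} Take an integer $m\geq\max(2,t)$ and apply Lemma~\ref{lDichotomy} with $N=\lceil tm\rceil$. The errors beyond $t$ add up to at least $m+N-tm\geq m$ in case (a), and to at least $m-t$ in case (b). The database has at most $(1+t)m+3$ authors. Hence
$$\varepsilon\geq\frac{m-t}{(1+t)m+3},$$
and the claim follows as $m\to\infty$.

\textbf{Step 4: $\varepsilon\geq1-t/2$ when $t\leq1$.} Take two teams $\cT$ and $\cT'$ of $m\geq2$ authors each, together with $u$ and $v$, all with one paper. When both teams are idle, their members score zero by Null Author.

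Now let each member of either team cite exactly the members of the other team. By neutrality these $2m$ authors have a common score, which is zero by $(*)$. Next, let each member of $\cT$ cite exactly the other members of $\cT$, while $\cT'$ still cites $\cT$. By neutrality and $(*)$, the members of $\cT$ still score zero, although each now has $D_a=2$. Hence $(2-t)m\leq\varepsilon(2m+2)$, and the claim follows as $m\to\infty$.
\end{proof}

\subsection{Proofs of Propositions~\ref{pIndividual} and~\ref{pIndirect}}

\begin{proof}[Proof of Proposition~\ref{pIndividual}]
By Lemma~\ref{lLoss}, $0\leq D_a-s^\tau_a\leq\tau+A/(1+\tau)$. For $\tau=\sqrt A-1\geq1$, the upper bound is $2\sqrt A-1$. For the converse, apply Lemma~\ref{lDichotomy} with $m=\lfloor\sqrt{A-2}\rfloor\geq2$ and $N=A-2-m$. Since $1+N/m=(A-2)/m\geq m$, both cases provide an author with $D_a\geq m$ and $f_a=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pIndirect}]
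The matrix $(x^\delta_{ab})$ is a debt matrix with row sums $f^\delta_a$. Thus $\tilde s$ is well defined by Lemma~\ref{lStability}, and the accuracy bound follows from Lemma~\ref{lLoss}.

Suppose that the members of $\cS$ add papers, while existing papers keep their references. A chain that starts at an existing paper never reaches a new one, so the columns outside $\cS$ are unchanged. If all members of $\cS$ strictly gained, they would all pay zero in the new settlement, and Lemma~\ref{lStability} would show that no score has risen.
\end{proof}

\subsection{Proof of Theorem~\ref{tIndex}}

\begin{proof}
\textbf{The scores.} An established author has positive receipts, so she is cited by some $b$ with $w_b>0$. By \eqref{eIdentity}, this author belongs to $\cB_0$. By (ii), all provisional scores are therefore positive.

Let $r_k$ be the score frozen at step $k$. Every $a\notin\cB_{k+1}$ satisfies $I_a(d,\cB_{k+1})\geq I_a(d,\cB_k)>r_k$. Hence $0<r_0<r_1<\cdots$, and $\cB_k$ is exactly the set of authors whose final score is below $r_k$. This proves \eqref{eAscending} for established authors. For the others both sides are zero, as $I_a(d,\emptyset)=0$ by (ii).

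\textbf{Neutrality and separability.} The procedure makes no use of names. Consider $d\oplus d'$. By Theorem~\ref{tMain}, the established authors of $d$ are the same as in $d$ alone. By (iii), their provisional scores depend only on which authors of $d$ belong to $\cB_k$. Each step either freezes no author of $d$, or freezes exactly those with the lowest provisional score among the remaining authors of $d$. The steps of the second kind therefore reproduce the procedure run on $d$ alone.

\textbf{Cartel-Proofness.} Suppose that all members of $\cS$ strictly gain from $d$ to an $\cS$-variant $d'$. They are then all established in $d'$. By \eqref{eLeverage}, used in both directions, $s^\tau(d)=s^\tau(d')$. So $\cB_0$ is the same in the two databases and is disjoint from $\cS$.

Let $k$ be the first step at which the procedure for $d$ freezes a member $a$ of $\cS$. The sets $\cB_0,\dots,\cB_k$ of that procedure are disjoint from $\cS$. By (i) and induction, the procedures for $d$ and $d'$ have the same provisional scores and freeze the same authors at steps $0,\dots,k$. Hence $f^I_a(d')=f^I_a(d)$, a contradiction.
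\end{proof}

\subsection{Proof of Proposition~\ref{pFields}}

\begin{proof}
Let $f$ satisfy the axioms of the first statement. Take four authors with one paper each, where $u$ and $v$ cite each other, and $a$ and $b$ cite $u$. By Null Author, $a$ and $b$ score zero. Let them cite each other instead. By neutrality their scores are equal, so by Cartel-Proofness they remain zero. By separability, $f$ therefore vanishes on the database $d^0$ made of $a$ and $b$ alone.

Any $d\in\DD$ can be renamed so as to be disjoint from $d^0$. Field Comparability in $d\oplus d^0$, together with separability, shows that the average score in $d$ is zero. As scores are nonnegative, $f=0$.

Now consider $\hat f^I$. It is well defined because provisional scores are positive. It is neutral, and it satisfies Null Author because it vanishes outside $\cE$. Each block of $d\oplus d'$ is a block of $d$ or of $d'$, so separability follows as in the proof of Theorem~\ref{tIndex}.

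If all members of $\cS$ strictly gained, they would be established after the manipulation. As in that proof, $\cE$ would be the same in both databases and would contain $\cS$. The blocks depend only on $\cE$ and on the references of the authors outside $\cE$, so they would be the same too. The two procedures, budgets included, would then coincide up to and including the first step that freezes a member of $\cS$. That member would not gain, a contradiction.

Finally, a field is a union of blocks. If it is anchored, follow a citation path from any of its authors until it first meets $\cE$. All earlier authors on the path are outside $\cE$, so the path stays in one block. Hence every block $\cK$ of the field contains an established author. At the last step that freezes members of $\cK$, all of $\cK\setminus\cB_k$ is frozen and the remaining budget is withdrawn in full. The scores in $\cK$ therefore add up to $\#\cK$, and the average score in the field is one.
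\end{proof}

\end{document}
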